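# Minimax Joint Feature Screening for Semi-competing Risks Data and the Price of a Composite Endpoint

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing joint screening methods for semi-competing risks data compress the event times into one number and correlate it with each covariate. The cost of this compression is determined for a fixed number $d\ge2$ of events, assuming independent censoring, bounded densities and bounded covariates. The effect $\varepsilon$ of a covariate is its largest absolute covariance with an increasing binary endpoint. For monotone effects, screening $p$ covariates through any regular composite endpoint, including the true joint survival function, requires order $\varepsilon^{-4}\log p$ subjects in the worst case. The sum of the observed times attains this order. The minimax sample size over all procedures is then found as a function of $\varepsilon$ and $p$, with and without monotonicity. It is exact up to constants for $d=3,4,5$ and up to logarithmic factors otherwise, and a polynomial-time multiscale rule attains the upper bounds. For fixed $p$ and monotone effects it is of order $\varepsilon^{-\min\{(d+2)/2,\,4\}}$, up to logarithms at $d=2$ and $d=6$. In that setting six events is critical: below six every regular composite loses a power of $\varepsilon$, and above six the sum is rate optimal.

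*Keywords:* Composite endpoint; Feature screening; Minimax rate; Multivariate stochastic order; Semi-competing risks data; Ultra-high dimensionality.

## 1. Introduction

Many clinical studies record a terminal event, such as death, together with non-terminal events, such as relapse or metastasis. Death censors the other events but is not censored by them, which gives semi-competing risks data (Fine et al., 2001). When genomic covariates are also recorded, the first task is to discard those unrelated to all the events.

Sure independence screening (Fan and Lv, 2008) and its model-free versions (Li et al., 2012) do this one covariate at a time. For semi-competing risks, Peng (2019) and Lu et al. (2020) replace the pair of event times by the single number $S(T_1,T_2)$, where $S$ is the joint survival function. They rank covariates by Pearson and distance correlation with this number, respectively. Lu et al. (2020) prove sure screening under a lower bound on that correlation. This leaves open how much of a joint effect survives the compression, and what the best joint procedure could achieve. The same questions arise in trials with several endpoints, where one-sided comparisons are often based on a sum of scores (O'Brien, 1984; Wei and Lachin, 1984).

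We measure an effect by its size on the most favourable increasing binary endpoint, that is, over all upper sets of outcomes. These are the sets that define multivariate stochastic order. Earlier tests use smaller classes, such as half-spaces (Davidov and Peddada, 2013) or orthants (Jacobs et al., 2025), for which root-$n$ rates hold. For uniform data the empirical measure approximates all upper sets only at rate $n^{-1/d}$, up to logarithms (Dudley, 1982; Leighton and Shor, 1989). This essentially explains our upper bound for $d=2$, but it is not the testing rate for $d\ge3$. Minimax testing rates are known for Besov and total variation integral probability metrics (Tang and Yang, 2023; Green et al., 2024). We know of none for upper sets, with or without an order restriction.

In this paper we find these rates for every fixed $d$ and every $p$, up to the logarithmic gaps stated in Theorem 1. The following heuristic explains the answer for fixed $p$. A hard monotone effect moves mass $\varepsilon$ by a distance $\varepsilon$ across an unknown surface. A composite sees a shift of order $\varepsilon^2$ and needs $\varepsilon^{-4}$ subjects. A chi-squared statistic on cells of side $\varepsilon$ needs $\varepsilon^{-(d+2)/2}$ subjects. The two orders cross at $d=6$. The main work is to show that no procedure does substantially better than both, and to find the dependence on $p$, which neither statistic gets right in general.

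Several ideas are borrowed. Chi-squared tests and second-moment lower bounds follow Ingster and Suslina (2003). Our cell statistic adapts those of Chan et al. (2014), and Diakonikolas et al. (2021) treat very small error probabilities for discrete distributions. Linear statistics are known to beat quadratic ones under other order restrictions (Rubinfeld and Servedio, 2009; Wei et al., 2019). Our random surface is inspired by the unpredictable paths of Benjamini et al. (1998), which Arias-Castro et al. (2008) used for detection lower bounds.

Section 2 gives the procedure and the minimax theorem. Section 3 treats composite endpoints, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Multiscale Joint Feature Screening

Let $T=(T_1,\dots,T_d)$ be positive event times, with $T_d$ terminal, and let $C$ be the censoring time. Put $Y_l=T_l\wedge T_d\wedge C$. We observe $n$ independent copies of $Y=(Y_1,\dots,Y_d)$, the event indicators and $\mathbf x=(X_1,\dots,X_p)\in[0,1]^p$. Unbounded covariates may first be passed through a fixed increasing transformation. Throughout, $p\ge3$ and $L=\log p$.

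Vectors are ordered coordinatewise, "increasing" is meant weakly, and $\mathbf 1=(1,\dots,1)$. A set $U$ is an *upper set* if $y\in U$ and $y'\ge y$ imply $y'\in U$. Define

$$\nu_k(B)=\operatorname{cov}\{X_k,I(Y\in B)\},\qquad \Delta_k=\sup_{U\text{ upper}}|\nu_k(U)|.$$

Orthants are upper sets, so $\Delta_k=0$ exactly when $E(X_k\mid Y)$ is constant. For binary $X_k$ this is independence. A selected set $\hat{\mathcal A}$ is *correct at level* $\varepsilon$ if

$$\{k:\Delta_k\ge\varepsilon\}\subseteq\hat{\mathcal A}\subseteq\{k:\Delta_k>0\}.$$

Under the independence conditions in Theorem 2 of Lu et al. (2020), inactive covariates have $\Delta_k=0$. If the active ones have $\Delta_k\ge\varepsilon$, correctness then means exact recovery of the jointly active set.

The law of $Y$ has singular parts, because $Y_l=Y_d$ when event $l$ is not observed. For $I\subseteq\{1,\dots,d-1\}$, let $\mu_I$ be Lebesgue measure, in the coordinates $(y_I,y_d)$, on the subspace $\{y:y_l=y_d\text{ for }l\notin I\}$. Put $\mu=\sum_I\mu_I$.

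A *cell of level* $j\ge0$ is a half-open dyadic cube of side $2^{-j}$. For a cell $Q$, let $\mu_Q$ be the $\mu$-measure of the union of $Q$ and its $3^d-1$ neighbours. Let $\mathcal V_j$ be the family of upper subsets of $[0,2)^d$ that are unions of level-$j$ cells. For $W\in\mathcal V_j$, put $\partial W=W\setminus(W+2^{-j}\mathbf 1)$. This strip consists of the lowest cell of $W$ on each diagonal.

The procedure has a finest level $J\ge0$ and a threshold constant $A$. Put $\bar L=L$ if $d\ge3$ and $\bar L=L+J^2$ if $d=2$. Let $j_0$ be the largest integer $j\le J$ with $2^{j(d-1)}\le\bar L$.

**Step 1.** For $i\le n/2$, put $\xi_{ik}=X_{2i,k}-X_{2i-1,k}$. Obtain $\tilde Y_i$ from the outcome vector of subject $2i$ by adding an independent uniform variable on $(0,2^{-J})$ to one uniformly chosen coordinate.

**Step 2.** Keep covariate $k$ if $|\sum_i\xi_{ik}I(\tilde Y_i\in W)|>A\sqrt{n\bar L}$ for some $W\in\mathcal V_{j_0}$.

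**Step 3.** Draw a Poisson variable $m$ with mean $n/8$ and use the indices $i\le m$. Skip this step if $m>n/2$. For a cell $Q$ containing $m_Q$ of these points, let $q=\lfloor m_Q/2\rfloor$. Multiply the sum of $\xi_{ik}$ over the first $q$ points by the sum over the next $q$, and divide by $q$. Call the result $Z_Q$, with $Z_Q=0$ if $q=0$. Put $\omega_Q=\max\{1,8/(n\mu_Q)\}$. Keep covariate $k$ also if, for some $j_0<j\le J$ and $W\in\mathcal V_{j_0}$,

$$R_j(W):=\sum_{Q\subseteq\partial W\text{ of level }j}\omega_QZ_Q\;>\;t_j:=A\,2^{(j-j_0)d/2}(\bar L+J-j).$$

We call this rule MJS. The sums in Steps 2 and 3 are linear in the indicator of $W$, so each can be maximized by a minimum cut (Picard, 1976). The running time is therefore polynomial in $n$, $p$ and $J$.

### 2.2. Theoretical Properties

Fix $d\ge2$ and $K\ge4^d$. We use two assumptions.

**(A1)** $C$ takes values in $(0,1)$ and is independent of $(T,\mathbf x)$. Both $C$ and every subvector of $T$ have densities bounded by $K$.

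**(A2)** For each $k$, either $\nu_k(U)\ge0$ for all upper sets $U$, or $\nu_k(U)\le0$ for all upper sets $U$.

Assumption (A1) specifies no copula or regression model, and it allows any dependence among covariates. Assumption (A2) says that effects are *monotone*. It holds if $T$ given $X_k=x$ is stochastically increasing or decreasing in $x$, since $Y$ is increasing in $T$.

Let $n_{\rm all}$ be the least $n$ for which some rule is correct at level $\varepsilon$ with probability at least $3/4$ under every law satisfying (A1). Define $n_{\rm mon}$ in the same way under (A1) and (A2). The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $K$. For $d\ge3$, put

$$r=L^{-d/\{(d-1)(d-2)\}},\qquad N_\alpha=\frac{L}{\varepsilon^2}\Big\{1+\Big(\frac r\varepsilon\Big)^{\alpha}\Big\}.$$

**Theorem 1.** *(Minimax Sample Size) There is $\varepsilon_0=\varepsilon_0(d,K)>0$ such that the following hold for all $p\ge3$ and $0<\varepsilon\le\varepsilon_0$.*

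*(a) If $d=2$, then $L/\varepsilon^2\lesssim n_{\rm mon}\le n_{\rm all}\lesssim\{L+\log^2(1/\varepsilon)\}/\varepsilon^2$.*

*(b) If $d\ge3$, then $n_{\rm all}\asymp N_{(d-2)/2}$.*

*(c) For monotone effects,*

$$\begin{aligned}
&n_{\rm mon}\asymp N_{(d-2)/2}&&(d=3,4,5),\\
&N_2/\log^3(1/\varepsilon)\lesssim n_{\rm mon}\lesssim N_2&&(d=6),\\
&N_2\lesssim n_{\rm mon}\lesssim N_2\log^2(eL)&&(d\ge7).
\end{aligned}$$

*MJS, with $A=A(d,K)$ and a suitable $J$, attains every upper bound with error probability at most $2p^{-2}$. Conversely, let $n$ be at most a small constant times the relevant lower bound. Then for every rule there is an admissible law with one non-null covariate, of effect at least $\varepsilon$, under which the probability of keeping it among at most $\sqrt p$ covariates is at most $p^{-1/8}$.*

For $d\ge3$, effects larger than $r$ can thus be screened with order $\varepsilon^{-2}\log p$ subjects, as if the best endpoint for each covariate were known. Monotonicity gains at most a logarithmic factor when $d\le6$. When $d\ge7$ it stops the exponent of $1/\varepsilon$ from growing with $d$.

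## 3. The Price of a Composite Endpoint

A rule is *based on the composite* $\varphi$ if it uses the data only through the pairs $\{\mathbf x_i,\varphi(Y_i)\}$. It may apply any statistic to them. The function $\varphi$ may depend on the true law of $(T,C)$, as $S$ does.

All our lower bounds use one baseline. Under it, $T$ is uniform on $Q_0=(0,\frac14)^{d-1}\times(\frac14,\frac12)$ and $C$ is uniform on $(\frac12,1)$, so $Y=T$. Call $\varphi$ *regular* if, at this baseline, it satisfies two conditions:

1. It is increasing on $Q_0$.
2. On some open box in $Q_0$ it is continuous, and its difference quotients in one coordinate are bounded away from zero and infinity.

Examples are $-S$, positively weighted sums of times or of marginal distribution functions, the time to the first event, and the terminal time alone. Some such condition is needed, because interleaving the binary digits of the coordinates gives an increasing composite that loses nothing.

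**Theorem 2.** *(Composite Screening) Let $d\ge2$ and $p\ge3$.*

*(a) Under (A1) and (A2), a rule based on $Y_1+\dots+Y_d$ is correct at level $\varepsilon$ with probability at least $1-2p^{-2}$ once $n\ge M\varepsilon^{-4}L$, where $M=M(d,K)$.*

*(b) For each regular $\varphi$ there is $c_\varphi>0$ with the following property. If $\varepsilon\le c_\varphi$ and $n\le c_\varphi\varepsilon^{-4}L$, every rule based on $\varphi$ is correct with probability at most $p^{-3/8}$ under some law satisfying (A1) and (A2).*

*(c) If (A2) is dropped, the conclusion of (b) holds for $\varepsilon\le c_\varphi$ and every $n$.*

The first corollary states the results on the usual ultra-high dimensional scale.

**Corollary 1.** *(Attainable Dimensionality) Assume (A1) and (A2). Let $\varepsilon=n^{-\kappa}$ and $\log p\asymp n^\tau$, with $\kappa,\tau>0$. Put $\beta_2=\tau+2\kappa$ and*

$$\beta_d=\tau+2\kappa+\min\Big\{\frac{d-2}2,\,2\Big\}\Big\{\kappa-\frac{d\tau}{(d-1)(d-2)}\Big\}_+\qquad(d\ge3).$$

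*The best worst-case probability of being correct tends to one if $\beta_d<1$ and to zero if $\beta_d>1$. For rules based on a fixed regular composite it tends to zero if $\tau+4\kappa>1$. For rules based on the sum it tends to one if $\tau+4\kappa<1$.*

With one terminal and one non-terminal event, compression therefore lowers the attainable exponent of $\log p$ from $1-2\kappa$ to at most $1-4\kappa$. The second corollary covers the one-sided comparison of two treatments on several endpoints.

**Corollary 2.** *(A Single Covariate) Assume (A1) and (A2), and let $\varepsilon$ be small. The least sample size for testing $\Delta_1=0$ against $\Delta_1\ge\varepsilon$, with the two error probabilities summing to at most $1/2$, has the following order.*

| $d$ | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|
| Best test | $\varepsilon^{-2}$, up to logs | $\varepsilon^{-5/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-7/2}$ | $\varepsilon^{-4}$, up to logs | $\varepsilon^{-4}$ |

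*For every $d\ge2$, a test based on a fixed regular composite needs at least order $\varepsilon^{-4}$, and the sum attains this order.*

## 4. Summary and Discussion

We have found, up to logarithmic factors, the sample size needed for joint screening, and we have shown how much is lost by a composite endpoint. For monotone effects and fixed $p$, the loss is largest for two events and disappears in order from seven events on. Without monotonicity, every regular composite is blind to some effects.

Several limitations remain. The logarithmic gaps in Theorem 1 are open, although the gap for $d=2$ vanishes when $\log p\ge\log^2(1/\varepsilon)$. Theorem 2 treats $S$ as known and does not analyse its plug-in estimator. The screening is marginal, so covariates that act only through interactions are not covered. Finally, the constant $A$ is not optimized, and we report no numerical study.

## Appendix: Lemmas and Proofs of the Theorems

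Assumption (A1) holds throughout. The positive constants $c$ and $M$ depend only on $d$ and $K$ and may change from line to line. We drop the index $k$ and write $P$ for the law of $Y$, which is carried by $\Omega=\{y\in[0,1)^d:y_l\le y_d\text{ for all }l\}$. Note that $|\nu|\le P$ and $\nu(\mathbb R^d)=0$. Put

$$\tilde\nu(B)=E\{\xi I(\tilde Y\in B)\},\qquad\Delta^{(J)}=\max_{V\in\mathcal V_J}|\tilde\nu(V)|.$$

Upper sets are $\mu$-measurable, since their traces on our subspaces are upper sets in the free coordinates.

**Lemma 1.** *(a) $P\le2K^2\mu$, and $P\{U\setminus(U+t\mathbf 1)\}\lesssim t$ for every upper set $U$ and $t>0$.*

*(b) $\log|\mathcal V_j|\lesssim2^{j(d-1)}$. For $W\in\mathcal V_j$, the strip $\partial W$ has $\lesssim2^{j(d-1)}$ cells of level $j$, and the sum of $\mu_Q$ over them is $\lesssim2^{-j}$.*

**Proof:** On the event $\{l:Y_l<Y_d\}=I$, the vector $(Y_I,Y_d)$ equals $(T_I,T_d)$ or $(T_I,C)$. These have densities at most $K$ and $K^2$, which gives the first claim. Each $\mu_I$ decomposes into Lebesgue measures on lines of direction $\mathbf 1$. The set $U\setminus(U+t\mathbf 1)$ meets each such line in a parameter interval of length at most $t$. Since $\Omega$ is bounded, (a) follows.

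Slice the grid into $2^{(j+1)(d-2)}$ planar grids. In each, an upper set is determined by a lattice path with $2^{j+2}$ steps. This bounds $|\mathcal V_j|$. The strip $\partial W$ has at most one cell on each diagonal, which bounds its size. The translates of its cells by $i2^{-j}\mathbf 1$, $0\le i<2^j$, are distinct cells in $[0,3)^d$, and these translations preserve $\mu_Q$. Hence $2^j\sum\mu_Q\le3^d\mu([-1,4)^d)$. □

In Lemmas 2 and 3 we analyse Step 3 as if infinitely many subjects were available. This changes the rule only on $\{m>n/2\}$, which has probability at most $e^{-cn}$. The variables $Z_Q$ of a given level are then independent.

**Lemma 2.** *Let $Q$ have level at most $J$, and let $0\le s\le1/(2\omega_Q)$. Then*

$$Ee^{-s\omega_QZ_Q}\le\exp\{Ms^2-csn\tilde\nu(Q)^2/\mu_Q\}.$$

*If $\tilde\nu(Q)=0$, then also $Ee^{s\omega_QZ_Q}\le e^{Ms^2}$.*

**Proof:** Put $\theta=E(\xi\mid\tilde Y\in Q)$ and $\lambda=Em_Q$. Lemma 1 gives $\lambda\lesssim n\mu_Q$. Given $m_Q\ge2$, the variable $Z_Q$ is a product of two independent normalized sums. By Hoeffding's lemma, the moment generating function of each is at most that of $N(\sqrt q\,\theta,1)$. Replacing the two factors in turn by normal variables gives

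$$E(e^{uZ_Q}\mid m_Q)\le(1-u^2)^{-1/2}\exp\{q\theta^2u/(1-u)\},\qquad|u|<1.$$

Take $u=s\omega_Q\le1/2$. For all values of $m_Q$,

$$E(e^{-uZ_Q}\mid m_Q)\le\{1+u^2I(m_Q\ge2)\}\,e^{-2u\theta^2q/3}.$$

The first factor increases in $m_Q$ and the second decreases, so the mean of the product is at most the product of the means. The first mean is at most $\exp\{u^2\min(1,\lambda^2)\}\le e^{Ms^2}$. This bound also proves the last assertion, where $\theta=0$.

For the second mean, split $m_Q$ into $\lceil\lambda\rceil$ independent Poisson variables with equal means. Each is at least 2 with probability at least $(\lambda/\lceil\lambda\rceil)^2/(2e)$, and $q$ is at least the number of those that are. So the second mean is at most $\exp\{-cu\theta^2\min(\lambda,\lambda^2)\}$. Since $\theta\lambda=n\tilde\nu(Q)/8$,

$$\omega_Q\theta^2\min(\lambda,\lambda^2)\gtrsim n^2\tilde\nu(Q)^2\,\omega_Q\min\{1,8/(n\mu_Q)\}=8n\tilde\nu(Q)^2/\mu_Q.\qquad\square$$

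**Lemma 3.** *Put $\Gamma_J=L\{1+(r2^J)^{(d-2)/2}\}$ for $d\ge3$, and $\Gamma_J=L+J^2$ for $d=2$. There are constants $A$ and $M$ such that, if $n\ge M4^J\Gamma_J$, the following holds with probability at least $1-2p^{-2}$. MJS keeps no covariate with $\Delta=0$, and it keeps every covariate with $\Delta^{(J)}\ge M\sqrt{\Gamma_J/n}$.*

**Proof:** We have $e^{-cn}\le p^{-2}$, so it suffices to bound the error probability for one covariate by $p^{-3}$.

Step 3 is void unless $j_0<J$. In that case $2^{j_0(d-1)}\asymp\bar L$, and for $d\ge3$ also $2^{-j_0d/2}\asymp r^{(d-2)/2}$. It follows that $n\ge4^J\Gamma_J\gtrsim2^{(J+j_0)d/2}$. Put $b_j=2^{(j-j_0)d/2}$. As $\mu_Q\ge2^{-jd}$ at level $j$, we get $\omega_Q\lesssim b_j$. So Lemma 2 applies with $s=c/b_j$. By Lemma 1, a strip $\partial W$ with $W\in\mathcal V_{j_0}$ contains $\lesssim\bar Lb_j^2$ cells of level $j$.

If $\Delta=0$, then $\tilde\nu=0$, and Markov's inequality gives

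$$\Pr\{R_j(W)>t_j\}\le\exp\{M\bar L-cA(\bar L+J-j)\}.$$

By Hoeffding's inequality, each sum in Step 2 exceeds its threshold with probability at most $2e^{-A^2\bar L}$. There are at most $e^{M\bar L}$ sets $W$. For large $A$, a union bound over $W$ and $j$ gives total probability at most $p^{-3}$. Fix such an $A$.

Now let $V\in\mathcal V_J$ attain $\Delta^{(J)}$. Let $V_j\in\mathcal V_j$ be the union of the level-$j$ cells contained in $V$, and $W_j\in\mathcal V_j$ the union of those meeting $V$. A level-$j$ cell that meets $V$ without being contained in it lies in $\partial W_j$. Hence, for $j>j_0$, the set $V_j\setminus V_{j-1}$ lies in both $\partial W_{j-1}$ and $\partial W_{j_0}$. Also, $\mu_Q$ is at most its value at the parent of $Q$. The Cauchy–Schwarz inequality and Lemma 1 give

$$\tilde\nu(V_j\setminus V_{j-1})^2\lesssim2^{-j}\Sigma_j,\qquad\Sigma_j:=\sum_{Q\subseteq\partial W_{j_0}\text{ of level }j}\tilde\nu(Q)^2/\mu_Q.$$

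By Lemma 2,

$$\Pr\{R_j(W_{j_0})\le t_j\}\le\exp(st_j+M\bar L-csn\Sigma_j).$$

Since $st_j\gtrsim\bar L$, this is at most $p^{-3}$ if $n\Sigma_j$ exceeds a large multiple of $t_j$. Likewise, Step 2 fails with probability at most $p^{-3}$ if $|\tilde\nu(V_{j_0})|$ exceeds a large multiple of $\sqrt{\bar L/n}$. If none of these conditions holds, then

$$\Delta^{(J)}\lesssim\sqrt{\bar L/n}+\sum_{j_0<j\le J}\sqrt{2^{-j}t_j/n}.\tag{A.1}$$

For $d=2$ we have $2^{-j}t_j\lesssim1$. For $d\ge3$ we have $2^{-j}t_j\lesssim L(1+J-j)(r2^j)^{(d-2)/2}$. In both cases the right side of (A.1) is $\lesssim\sqrt{\Gamma_J/n}$. □

The next lemma shows that a monotone effect remains visible at coarse resolution.

**Lemma 4.** *Suppose $\nu(U)\ge0$ for all upper sets $U$, and $\Delta\ge\varepsilon$.*

*(a) $\int\mathbf 1^Ty\,d\nu(y)\gtrsim\varepsilon^2$.*

*(b) If $\varepsilon\le h:=2^{-J}$, then $\Delta^{(J)}\gtrsim\varepsilon^2/\{h(J+1)\}$.*

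**Proof:** We use the following theorem of Strassen (1965). If two finite measures on $\mathbb R^d$ have equal mass, and the second is at least the first on every Borel upper set, then they have a coupling carried by $\{(a,b):a\le b\}$. Let $\pi$ be such a coupling of the negative and positive parts of $\nu$. Both marginals are at most $P$. For bounded $\Phi$,

$$\int\Phi\,d\nu=\int\{\Phi(b)-\Phi(a)\}\,d\pi.\tag{A.2}$$

Choose an upper set $U$ with $\pi(a\notin U,\,b\in U)=\nu(U)\ge\varepsilon/2$.

(a) If $b\in U$ and $\mathbf 1^T(b-a)\le t$, then $a\in U-t\mathbf 1$. By Lemma 1, $\pi\{\mathbf 1^T(b-a)>t\}\ge\varepsilon/2-Mt$. Take $t=c\varepsilon$ and apply (A.2).

(b) *A ramp in one direction.* Fix $0<s\le1/2$, and let $G:[0,\infty)^q\to[0,1]\cup\{\infty\}$ be decreasing. Write $G^*=G\wedge1$, and let $\bar x$ be the upper corner of the level-$J$ cell containing $x$. Let $H$ be continuous, zero on $(-\infty,0]$, and of slope $1/i$ on $[i-1,i]$ for $i=1,2,\dots$. Define

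$$B(x)=h\lfloor G^*(\bar x)/h\rfloor-h,\qquad G'=(1-s)G+sB,\qquad\Phi_G(x,t)=H\Big(\frac{t-B(x)}h\Big).$$

Then $G'$ is decreasing, $\Phi_G$ is increasing, and $0\le\Phi_G\lesssim J+1$ for $t\le2$. If $G(x)<\infty$, then $u=\{G(x)-B(x)\}/h\ge1$, and $H(u)-H\{(1-s)u\}\ge su/\lceil u\rceil\ge s/2$. Thus

$$t<G'(x),\quad t'\ge G(x)\quad\Longrightarrow\quad\Phi_G(x,t')-\Phi_G(x,t)\ge s/2.\tag{A.3}$$

Call $\{(x,t):G'(x)\le t\le G(x)<\infty\}$ the *layer* of $G$. Its thickness over $x$ is at most $s\{G^*(x)-G^*(x+h\mathbf 1)+2h\}$. The difference $G^*(x)-G^*(x+h\mathbf 1)$ integrates to at most $h$ along any diagonal. So the thickness has integral $\lesssim sh$ over $x\in[0,1)^q$, and also over any section of this cube on which some coordinates are tied.

*Combining the directions.* Put $U_{d-1}=U$. For $l=d-1,\dots,1$, write $y=(x,t)$ with $t=y_l$, and define

$$G_l(x)=\inf\{t\in[0,y_d\wedge1]:(x,t)\in U_l\},\qquad U_{l-1}=\{y\ge0:y_l\ge G_l'(x)\},$$

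where $\inf\emptyset=\infty$. Each $G_l$ is decreasing, so each $U_{l-1}$ is an upper set. If $G_l(x)<\infty$, then $(x,y_d)\in U_l$. Hence a point of $\Omega\cap U_{l-1}\setminus U_l$ has $y_l<y_d$ and lies in the layer of $G_l$. Only measures $\mu_I$ with $l\in I$ charge such points, and for them $y_l$ is a free coordinate. It follows that $P(U_0\setminus U)\lesssim sh$.

For each $I\subseteq\{1,\dots,d-1\}$, let $G_I(y_I)$ be the infimum of those $t\in[0,1]$ for which $U_0$ contains the point with coordinates $y_I$ on $I$ and $t$ elsewhere. Regard $\Phi_{G_I}$ as a function of $(y_I,y_d)$. For $y\in\Omega$ put $I(y)=\{l:y_l<y_d\}$. Let $\mathcal E$ consist of $U_0\setminus U$ and of all $y\in\Omega$ for which $(y_{I(y)},y_d)$ lies in the layer of $G_{I(y)}$. Then $P(\mathcal E)\lesssim sh$.

Let $\Phi$ be the sum of all the ramps $\Phi_{G_l}$ and $\Phi_{G_I}$. We claim that

$$a\le b\text{ in }\Omega,\quad b\in U,\quad\Phi(b)-\Phi(a)<s/2\quad\Longrightarrow\quad a\in U\cup\mathcal E.\tag{A.4}$$

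Put $b^{(l)}=(b_1,\dots,b_l,a_{l+1},\dots,a_{d-1},b_d)$ for $0\le l\le d-1$. These points lie in $\Omega$ between $a$ and $b$. Every ramp is increasing, so each varies by less than $s/2$ between $a$ and $b$. By (A.3), $b^{(l)}\in U_l$ therefore implies $b^{(l-1)}\in U_{l-1}$. Hence $b^{(0)}\in U_0$. With $I=I(a)$, this gives $G_I(a_I)\le b_d$, and (A.3) then gives $a_d\ge G_I'(a_I)$. So either $(a_I,a_d)$ is in the layer of $G_I$, or $a_d>G_I(a_I)$ and $a\in U_0$. This proves (A.4).

Take $s=c\varepsilon/h$ with $c$ so small that $P(\mathcal E)\le\varepsilon/4$. By (A.2) and (A.4), $\int\Phi\,d\nu\ge s\varepsilon/8$. Hence one ramp $\Phi_G$ satisfies $\int\Phi_G\,d\nu\gtrsim\varepsilon^2/h$.

*Passing to the grid.* Let $\Phi^\circ(y)$ be the value of this ramp at the lower corner of the level-$J$ cell containing $y$. The ramp is constant on cells in $x$, and it is continuous and linear between grid points in $t$. So if Step 1 perturbs the coordinate $t$, the conditional mean of $\Phi^\circ(\tilde Y)$ given $Y$ is $\Phi_G(Y)$. If it perturbs another coordinate, the conditional mean is still increasing in $Y$ and has a nonnegative $\nu$-integral. Thus $\int\Phi^\circ d\tilde\nu\ge d^{-1}\int\Phi_G\,d\nu$. The superlevel sets of $\Phi^\circ$ in $[0,2)^d$ belong to $\mathcal V_J$, so $\int\Phi^\circ d\tilde\nu\lesssim(J+1)\Delta^{(J)}$. □

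For the lower bounds, let $(T,C)$ follow the baseline of Section 3, and let $P_0$ be the uniform law on $Q_0$. The event indicators are then constant. Given $f$ with $|f|\le1$ and $\int f\,dP_0=0$, let one covariate be binary with $\Pr(X_k=1\mid T)=\{1+f(T)\}/2$. Let all the others be independent fair coins. Then $d\nu_k=\frac12f\,dP_0$.

**Lemma 5.** *Let $f$ be random, let $\tilde f$ be an independent copy, and suppose that*

$$E\exp\Big(n\int f\tilde f\,dP_0\Big)\le p^{1/4}.\tag{A.5}$$

*For every rule and every $q\ge1$, the probability of $\{k\in\hat{\mathcal A},\,|\hat{\mathcal A}|\le q\}$, averaged over $f$ and a uniform $k$, is at most $q^{1/2}p^{-3/8}$. For rules based on $\varphi$, it suffices that (A.5) holds with $E_{P_0}(f\mid\varphi)$ in place of $f$.*

**Proof:** Let $E_0$ refer to the law under which all covariates are independent fair coins. Let $\mathcal L_k$ be the likelihood ratio of the mixture over $f$ with covariate $k$ active. Then $E_0\mathcal L_k^2=E(1+\int f\tilde f\,dP_0)^n\le p^{1/4}$. By the Cauchy–Schwarz inequality,

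$$\frac1pE_0\sum_k\mathcal L_kI(k\in\hat{\mathcal A},\,|\hat{\mathcal A}|\le q)\le\frac1p\,(p\cdot p^{1/4}\cdot q)^{1/2}.$$

The same calculation applies to the reduced data. □

The next lemma controls the overlap of two hierarchical random surfaces. Put $D=d-1$, and let $Q_j(x)$ be the dyadic cube of level $j$ containing $x\in[0,1)^D$. Let $\psi$ be a fixed bounded symmetric density.

**Lemma 6.** *Let $0\le j_0<J$, let $\beta,a_{j_0+1},\dots,a_J>0$, and let $\mathcal G\subseteq[0,1)^D$ be measurable. Let $\Lambda$ be bounded and integrable on $\mathbb R$, and let the variables $\zeta_Q$ be independent with density $\psi$. Put $\psi_j=a_j^{-1}\psi(\cdot/a_j)$, $\Lambda_J=\Lambda$, $\Lambda_{j-1}=\Lambda_j*\psi_j$, and*

$$\theta_j=\frac{2^{-jD}}{a_{j+1}},\qquad\Theta=\sum_{j=j_0}^{J-1}\theta_j,\qquad\Xi=\beta^2\sum_{j=j_0+1}^J2^{-jD}\|\Lambda_j\|_2^2.$$

*If $\Theta\Xi\le\delta^2$ and $\beta2^{-JD}\|\Lambda\|_\infty\le\delta$ for a sufficiently small $\delta$, then*

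$$\log E\exp\Big\{\beta\int_{\mathcal G}\Lambda\Big(\sum_{j=j_0+1}^Ja_j\zeta_{Q_j(x)}\Big)dx\Big\}\lesssim\delta\,2^{j_0D}.$$

**Proof:** For a cube $Q$ of level $j$, put $\Lambda_Q=\beta|\mathcal G\cap Q|\Lambda_j$ and

$$F_Q(u)=\log E\exp\Big\{\beta\int_{\mathcal G\cap Q}\Lambda\Big(u+\sum_{i>j}a_i\zeta_{Q_i(x)}\Big)dx\Big\}.$$

At level $J$ we have $F_Q=\Lambda_Q$ and $|\Lambda_Q|\le\delta$. For $j<J$, the inequality $\|\Lambda_j\|_\infty\le\|\Lambda_{j+1}\|_2\|\psi_{j+1}\|_2$ gives $\|\Lambda_Q\|_\infty^2\lesssim\theta_j\Xi\le\delta^2$.

Define nonnegative functions by $\Psi_J=0$ and

$$\Psi_{j-1}=2^D\big(\Psi_j+2\Psi_j^2+2\beta^24^{-jD}\Lambda_j^2\big)*\psi_j.$$

Put $m_j=2^{jD}\int\Psi_j$ and $\theta_J=0$. The convolution gives $\|\Psi_j\|_\infty\le\|\psi\|_\infty\theta_jm_j$. Therefore

$$m_{j-1}\le m_j+M\theta_jm_j^2+2\beta^22^{-jD}\|\Lambda_j\|_2^2.$$

If $m_i\le4\Xi$ for all $i\ge j$, summing these inequalities gives $m_{j-1}\le2\Xi+16M\Theta\Xi^2\le4\Xi$. By induction, $\|\Psi_j\|_\infty\lesssim\delta^2$ for all $j\ge j_0$.

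We now show, by downward induction, that $F_Q\le\Lambda_Q+\Psi_j$ at level $j$. Let $Q$ have level $j-1$ and children $Q'$. We use independence, $\log z\le z-1$, and $e^z\le1+z+z^2$ for $|z|\le1$. These give

$$F_Q=\sum_{Q'}\log(e^{F_{Q'}}*\psi_j)\le\sum_{Q'}\big(\Lambda_{Q'}+\Psi_j+2\Lambda_{Q'}^2+2\Psi_j^2\big)*\psi_j\le\Lambda_Q+\Psi_{j-1}.$$

The quantity to be bounded is the sum of $F_Q(0)$ over the $2^{j_0D}$ cubes of level $j_0$. Each term is at most $M\delta$. □

**Proof of Theorem 1:**

*Upper bounds.* Suppose $|\nu(U)|\ge\varepsilon/2$, and let $V\in\mathcal V_J$ be the union of the cells meeting $U$. If $Y\in U$ then $\tilde Y\in V$, and if $\tilde Y\in V$ then $Y+2^{1-J}\mathbf 1\in U$. By Lemma 1, $|\tilde\nu(V)-\nu(U)|\lesssim2^{-J}$. Choose $2^{-J}\asymp\varepsilon$ small enough that $\Delta^{(J)}\ge\varepsilon/4$. Lemma 3 gives the upper bounds in (a) and (b). It also gives those in (c) when $d\le6$ or $\varepsilon>r$.

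If $d\ge7$ and $\varepsilon\le r$, choose instead $r\le2^{-J}<2r$. Then $\Gamma_J\asymp L$ and $J+1\asymp\log(eL)$. Lemma 4, applied to $\nu$ or $-\nu$, gives $\Delta^{(J)}\gtrsim\varepsilon^2/\{r\log(eL)\}$. Both conditions of Lemma 3 hold once $n\ge MLr^2\varepsilon^{-4}\log^2(eL)$.

*Lower bounds.* We construct a random $f$ that always has effect at least $\varepsilon$ and satisfies (A.5). Lemma 5 with $q=1$ then gives the lower bound, since $3^{-3/8}<3/4$. With $q=\sqrt p$ it gives the last assertion of the theorem.

**1. Coordinates.** Let $y^0$ be the centre of $Q_0$, and put

$$y(x,t)=y^0+\frac1{40d}\Big\{\Big(x,-\sum_lx_l\Big)+t\mathbf 1\Big\},\qquad x\in[0,1)^D.$$

This point lies in $Q_0$ for $|t|\le3$. A vector with zero sum and supremum norm $z$ has a coordinate at most $-z/D$. Hence

$$y(x,t)\ge y(x',t')\quad\Longrightarrow\quad t-t'\ge\|x-x'\|_\infty/D.\tag{A.6}$$

We take $f=-c\,\partial_tv$, and $f=0$ outside the range of these coordinates. Here $v(x,\cdot)$ will be smooth and supported in $[-3,3]$, with $|\partial_tv|\lesssim1$. Thus $\int f\,dP_0=0$, and $|f|\le1$ for small $c$. If the line over $x$ enters an upper set $U$ at $t_U(x)\in[-\infty,\infty]$, then

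$$\nu(U)=c'\int v\{x,t_U(x)\}\,dx\tag{A.7}$$

for a constant $c'>0$. In particular, $v\ge0$ implies (A2).

Fix a smooth $\chi_0\ge0$ that equals 1 on $[-2,2]$ and is supported in $[-3,3]$. The choice $v=M\varepsilon\chi_0(t)$ has effect at least $\varepsilon$ on the half-space $\{t\ge0\}$, and $\int f^2dP_0\lesssim\varepsilon^2$. This proves $n_{\rm mon}\gtrsim L/\varepsilon^2$ for every $d$. It remains to treat $d\ge3$ when $r/\varepsilon$ exceeds a large constant.

**2. The profile.** Let $h=2^{-J}\asymp\varepsilon$, with the constant chosen below. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\chi(0)=1$. Fix a bounded function $w$ supported in $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,d-1$. Put

$$\chi_h=h\chi(\cdot/h),\qquad w_\sigma=\sigma^{-1}w(\cdot/\sigma),\qquad\rho=\chi_h-\chi_h*w_\sigma.$$

There is a constant $M_1\ge1$ with $|\chi_h*w_\sigma|\le M_1h^2/\sigma$. We may assume $r\ge2M_1h$. Take $\sigma=r$ for $n_{\rm mon}$, and $\sigma=2M_1h$ for $n_{\rm all}$. Then $\rho$ is supported in $[-3/2,3/2]$, and

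$$\rho(0)\ge h/2,\qquad\|\rho'\|_q\lesssim h^{1/q}\quad(q=1,2,\infty),\qquad|\hat\rho(z)|\lesssim h^2\min(1,|\sigma z|)^d,\tag{A.8}$$

where $\hat\rho$ is the Fourier transform.

**3. The surface.** Let $j_0$ be the largest integer with $2^{j_0D}\le L$. Since $h<r\le2^{-j_0}$, we have $j_0<J$. Put $j_1=\lceil\log_2(1/r)\rceil$ for $n_{\rm mon}$ with $d\ge7$, and $j_1=J$ in all other cases. For $j_0<j\le J$, let

$$\gamma_j=\frac1{48d^2}\Big\{\frac1{(j-j_0)^2}+\frac1{(1+|j-j_1|)^2}+\frac1J\Big\},\qquad a_j=\gamma_j2^{-j}.$$

Then $\sum\gamma_j\le1/(8d^2)$. Let the variables $\eta_Q$ be independent with a fixed smooth density supported in $[-1,1]$. Put

$$g(x)=\sum_{j_0<j\le J}a_j\eta_{Q_j(x)},$$

so that $|g|\le1/2$.

Let $\mathcal G$ be the set of $x$ whose distance from the boundary of $Q_j(x)$ is at least $d\sum_{i\ge j}a_i$ for every $j_0<j\le J$. Its complement has measure at most $\sum_j2Dd\,2^j\sum_{i\ge j}a_i\le4d^2\sum_i\gamma_i\le1/2$. Suppose $x,x'\in\mathcal G$, and let $j$ be the first level above $j_0$ that separates them. Then

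$$|g(x)-g(x')|\le2\sum_{i\ge j}a_i\le\|x-x'\|_\infty/d.$$

If no level up to $J$ separates them, then $g(x)=g(x')$. By (A.6), the upper set $U$ generated by the points $y\{x,g(x)\}$, $x\in\mathcal G$, therefore has $t_U=g$ on $\mathcal G$.

Define

$$v(x,t)=I(x\in\mathcal G)\big[\rho\{t-g(x)\}+b\chi_0(t)\big],$$

with $b=M_1h^2/r$ for $n_{\rm mon}$ and $b=0$ for $n_{\rm all}$. In the first case $v\ge0$, so (A2) holds. In both cases (A.7) and (A.8) give $\nu(U)\gtrsim h$. Choose the constant in $h\asymp\varepsilon$ so that $\nu(U)\ge\varepsilon$.

**4. The second moment.** Put $\Lambda(u)=\int\rho'(t)\rho'(t+u)\,dt$. The function $\chi_0'$ vanishes on the support of $\rho\{\cdot-g(x)\}$, so the cross terms vanish and

$$n\int f\tilde f\,dP_0\le\beta\int_{\mathcal G}\Lambda\{g(x)-\tilde g(x)\}\,dx+Mnb^2,\qquad\beta\asymp n.\tag{A.9}$$

We apply Lemma 6 with $\zeta_Q=\eta_Q-\tilde\eta_Q$. Since $d\ge3$ and $\gamma_j\gtrsim(j-j_0)^{-2}$,

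$$\Theta\lesssim2^{-j_0(d-2)}\asymp L^{-2}r^{2-d}.$$

We have $|\hat\Lambda(z)|=z^2|\hat\rho(z)|^2$, and $\hat\psi$ decays faster than any power. For $j<J$, Plancherel's identity and (A.8) give

$$\|\Lambda_j\|_2^2\lesssim h^8\int z^4\min(1,|\sigma z|)^{4d}|\hat\psi(a_{j+1}z)|^2dz\lesssim h^8a_{j+1}^{-5}\min(1,\sigma/a_{j+1})^{4d}.$$

Also $\|\Lambda_J\|_2^2\le\|\rho'\|_1^2\|\rho'\|_2^2\lesssim h^3$. With the convention $\gamma_{J+1}=1$, we obtain

$$\Xi\lesssim n^2h^8\sum_{j_0<j\le J}\gamma_{j+1}^{-5}\,2^{j(6-d)}\min\big(1,\sigma2^j/\gamma_{j+1}\big)^{4d}.\tag{A.10}$$

Leave aside the case of $n_{\rm mon}$ with $d=6$. In every other case,

$$2^{j(6-d)}\min(1,\sigma2^j)^{4d}\lesssim2^{j_1(6-d)}2^{-|j-j_1|}\qquad(j\le J).$$

Since $\gamma_{j+1}^{-1}\lesssim(1+|j-j_1|)^2$, the sum in (A.10) is $\lesssim2^{j_1(6-d)}$. In the case left aside, $\gamma_{j+1}^{-1}\lesssim J$ bounds the sum by $MJ^6$. Consequently $\Theta\Xi\lesssim(n/N)^2$, where

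$$N=\begin{cases}N_{(d-2)/2}&\text{for }n_{\rm all},\text{ and for }n_{\rm mon}\text{ with }d\le5,\\ N_2/J^3&\text{for }n_{\rm mon}\text{ with }d=6,\\ N_2&\text{for }n_{\rm mon}\text{ with }d\ge7.\end{cases}$$

In all cases $N\lesssim N_{(d-2)/2}$, and $\|\Lambda\|_\infty\le\|\rho'\|_2^2\lesssim h$. Hence

$$\beta2^{-JD}\|\Lambda\|_\infty\lesssim nh^d\lesssim(n/N)(h2^{j_0})^{(d-2)/2}\le n/N.$$

For $n_{\rm mon}$ we also have $N\lesssim N_2$, so $nb^2\lesssim Ln/N$. If $n/N$ is small, Lemma 6 and (A.9) show that the logarithm of the left side of (A.5) is at most $MLn/N\le L/4$. This proves the remaining lower bounds. □

**Proof of Theorem 2:** (a) Keep $k$ when the sum over $i$ of $\xi_{ik}$ times the composite of subject $2i$ exceeds $M\sqrt{nL}$ in absolute value. The summands are bounded by $d$. Their mean is zero if $\Delta_k=0$. By Lemma 4(a), it is $\gtrsim\varepsilon^2$ in absolute value if $\Delta_k\ge\varepsilon$. Hoeffding's inequality and a union bound finish the proof.

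(b) Constants may now depend on $\varphi$. Let $l$ be the coordinate in the definition of regularity. On the box in that definition, use the coordinates $u=\varphi(y)$ and $z=(y_i)_{i\ne l}$. After a translation, their range contains a box $B_1\times B_2$ centred at the origin. There the density of $P_0$, restricted to the original box, is bounded below.

Fix a nonzero smooth $b\ge0$ supported close to $0\in B_2$. For small $h$, the function

$$v(u,z)=\chi_h(u+\mathbf 1^Tz)\,b(z)$$

is supported inside $B_1\times B_2$. Put $d\nu=-c\,\partial_uv\,du\,dz$. For small $c$, the function $f=2\,d\nu/dP_0$ satisfies $|f|\le1$.

Increasing $u$ at fixed $z$ means increasing $y_l$. As in (A.7), $v\ge0$ therefore implies (A2). Since $\varphi$ is increasing, $\{u+\mathbf 1^Tz\ge0\}$ is an upper subset of $Q_0$. Its $\nu$-measure is $ch\int b$, which is at least $\varepsilon$ for a suitable $h$ of order $\varepsilon$.

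Let $z_1$ be the first coordinate of $z$. Integration by parts shows that the image of $\nu$ under $\varphi$ has density

$$-c\int\chi_h'(u+\mathbf 1^Tz)\,b(z)\,dz=c\int\chi_h(u+\mathbf 1^Tz)\,\partial_{z_1}b(z)\,dz=O(h^2).$$

This density is supported in $B_1$, where the law of $\varphi(Y)$ dominates a multiple of Lebesgue measure. Hence $|E_{P_0}(f\mid\varphi)|=O(\varepsilon^2)$. Lemma 5 with $q=1$ applies when $n\le c_\varphi\varepsilon^{-4}L$.

(c) Take instead $v(u,z)=\chi_h(u)\,\partial_{z_1}b(z)$ with a fixed small $h$. Then $\nu\ne0$, so $\Delta$ is a positive constant. The integral of $v$ over $z$ vanishes, so $E_{P_0}(f\mid\varphi)=0$. Lemma 5 now applies for every $n$. □

**Proof of Corollary 1:** The upper and lower bounds for $n_{\rm mon}$ in Theorem 1 are both $n^{\beta_d+o(1)}$. The bounds in Theorem 2 are of order $n^{\tau+4\kappa}$. The probabilities $2p^{-2}$, $p^{-1/8}$ and $p^{-3/8}$ all tend to zero. □

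**Proof of Corollary 2:** For the upper bounds, add two constant covariates and apply Theorems 1 and 2 with $p=3$. Each error probability is at most $2/9$. For the lower bounds, the constructions above with $p=3$ give $E_0\mathcal L_1^2\le3^{1/4}$. The total variation distance between the null law and the mixture is then at most $\frac12(3^{1/4}-1)^{1/2}<\frac12$. So the two error probabilities of any test sum to more than $1/2$. □
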